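# A Sharp Modulus of Continuity for the Distribution-Free $L_1$ Convergence of Recursive Kernel Regression Estimates, with Applications in Discrimination

Claude

*Autonomous unpublished manuscript*

**Summary.** Devroye and Wagner proved that two recursive kernel regression estimates are strongly consistent in $L_1$ when $Y$ is bounded and $X$ has a density. We determine how much smoothness of the kernel makes the density unnecessary.

Consider the nonnegative, compactly supported kernels that are positive at the origin and have modulus of continuity $\omega$. If $\sum_k\omega(1/k!)<\infty$, they all give strong consistency for every distribution with bounded $Y$ and every admissible bandwidth sequence. If the series diverges, there are a radial kernel in the class, a nonincreasing admissible bandwidth sequence and a noiseless two-class problem for which the error probability of the recursive rule tends to one along a subsequence. The nonrecursive rule with the same kernel and bandwidths is consistent. The indicator of a ball together with a separate concentric shell fails in the same way for $d\ge2$, but not for $d=1$.

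## Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$, with $Y$ bounded. Write $\mu$ for the law of $X$ and $m(x)=E\{Y\mid X=x\}$. We study the recursive estimates

$$m_n(x)=\frac{\sum_{i=1}^n a_iY_iK((X_i-x)/h_i)}{\sum_{i=1}^n a_iK((X_i-x)/h_i)}\qquad(0/0=0)\tag{1}$$

and their error $I_n=\int|m_n-m|\,d\mu$. *Estimate* (1a), with $a_i=1$, is due to Devroye and Wagner (1980). *Estimate* (1b), with $a_i=h_i^{-d}$, corresponds to the discrimination rule of Wolverton and Wagner (1969). Call the bandwidths *admissible* if $h_n\to0$ and

$$\sum_n h_n^d=\infty\ \text{ for (1a)},\qquad nh_n^d/\log\log n\to\infty\ \text{ for (1b)}.\tag{2}$$

Throughout, $K$ is a Borel function such that, for some $b,\beta,r>0$,

$$0\le K\le b,\qquad K(u)\ge\beta\ \text{ for }|u|\le r,\qquad\int\psi(|u|)\,du<\infty,\tag{3}$$

where $\psi(t)=\sup_{|u|\ge t}K(u)$.

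Devroye and Wagner (1980) showed that $I_n\to0$ with probability one (w.p.1) for all admissible bandwidths, provided that $\mu$ is absolutely continuous. Their theorem does not restrict the shape of $K$, and does not need the lower bound in (3). It also treats the Nadaraya–Watson estimate, in which all $n$ observations receive the bandwidth $h_n$. For that estimate the density is superfluous: (3), $h_n\to0$ and $nh_n^d\to\infty$ imply $I_n\to0$ w.p.1 for every $\mu$ (Devroye and Krzyżak, 1989).

For recursive estimates, distribution-free results were obtained by Krzyżak and Pawlak (1984), Greblicki and Pawlak (1987), Györfi, Kohler and Walk (1998) and Walk (2001). See also Krzyżak (1992) for exponential bounds. The usual hypothesis in this theory is the shape condition of Greblicki, Krzyżak and Pawlak (1984),

$$c_1H(|u|)\le K(u)\le c_2H(|u|),\qquad H\text{ nonincreasing}.\tag{4}$$

The nonrecursive case suggests that (3) alone should suffice. We show that it does not, and we find exactly how much continuity can take the place of (4).

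Call $K$ *universal* if, for both estimates, $I_n\to0$ w.p.1 for all admissible bandwidths and all distributions with bounded $Y$. Say that $K$ *fails* if, for each of the two estimates and each positive sequence $\lambda_n\to0$, there are

- nonincreasing admissible bandwidths $h_n\ge\lambda_n$, and
- a distribution with $X$ bounded and $Y=m(X)\in\{0,1\}$,

such that $I_n\to1$ w.p.1 along a nonrandom subsequence. This is the largest error possible for such a distribution.

A *modulus of continuity* is a continuous, nondecreasing, subadditive function on $[0,\infty)$ that vanishes exactly at $0$.

**Theorem 1.** *Let $d\ge1$ and let $\omega$ be a modulus of continuity. Consider the compactly supported kernels $K\ge0$ with $K(0)>0$ and $|K(u)-K(v)|\le\omega(|u-v|)$ for all $u,v$.*

(i) *All of them are universal if*

$$\sum_{k=1}^\infty\omega(1/k!)<\infty.\tag{5}$$

(ii) *If the series diverges, some radial kernel among them fails.*

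The next theorem allows discontinuities and, in its first part, unbounded support. Only increases of $K$ in directions leading away from the origin need to be controlled.

**Theorem 2.** *Assume* (3).

(i) *Suppose that $K(u)\le\varphi(|u|)$, where $\varphi$ is bounded and nonincreasing and*

$$\int\varphi(|u|)\log(2+|u|)\,du<\infty.\tag{6}$$

*Suppose also that, for some $c,\eta\in(0,1]$ and some nondecreasing $\omega\ge0$ satisfying* (5),

$$cK(u)\le K(u+v)+\omega(|v|)\,\varphi(|u|)\tag{7}$$

*whenever $0<|v|\le\min(1,|u|)$ and the angle between $v$ and $-u$ is at most $\eta$. Then $K$ is universal.*

(ii) *If $d=1$ and $K$ has compact support and bounded variation, then $K$ is universal.*

(iii) *Let $d\ge2$ and let $K(u)=H(|u|)$ have compact support. Suppose that, for some $\gamma>0$, $H$ vanishes on $(1-\gamma,1)$ and is nondecreasing on $(1,1+\gamma)$. If $\sum_kH(1+1/k!)=\infty$, then $K$ fails.*

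Thus the indicator of $\{|u|\le1/2\}\cup\{1\le|u|\le2\}$ is universal on the line and fails in the plane. Part (i) covers the Fejér kernel $(\sin u/u)^2$, which does not satisfy (4).

There is also a criterion for a single bandwidth sequence. Put

$$G_n(u)=\sum_{i=1}^na_iK(u/h_i).$$

For a function $G\ge0$ and a finite measure $\nu$, write

$$G\nu(x)=\int G(y-x)\,\nu(dy),\qquad\tilde G\nu(y)=\int G(y-x)\,\nu(dx).$$

Let $\kappa(G)$ be the supremum of $\tilde G\nu(y)$ over all $y$ and all finitely supported $\nu$ with $\tilde G\nu\le1$ on $\operatorname{supp}\nu$.

**Theorem 3.** *Assume* (3), *and fix one of the two estimates and an admissible bandwidth sequence.*

(i) *If $\limsup\kappa(G_n)<\infty$, then $I_n\to0$ w.p.1 for all distributions with bounded $Y$.*

(ii) *If $K$ is continuous and $\limsup\kappa(G_n)=\infty$, there is a distribution with $X$ bounded and $Y=m(X)\in\{0,1\}$ for which $I_n\to1$ w.p.1 along a nonrandom subsequence.*

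*Remark 1 (The Series).* For nondecreasing $\omega\ge0$ and any $\theta,a>0$,

$$\sum_k\omega(\theta\,(k!)^{-a})<\infty\iff\int_{0+}\frac{\omega(t)\,dt}{t\log\log(1/t)}<\infty.\tag{8}$$

Indeed, the mass that $dt/(t\log\log(1/t))$ gives to the interval between consecutive arguments tends to $a$. So (5) is strictly weaker than Dini's condition $\int_{0+}\omega(t)\,dt/t<\infty$. If $\omega(t)=(\log(1/t))^{-1}(\log\log(1/t))^{-\varepsilon}$ near $0$, then (5) holds for every $\varepsilon>0$ and not for $\varepsilon=0$.

*Remark 2 (The Bandwidths).* The bandwidths in the counterexamples can tend to zero as slowly as desired, but they are irregular: long constant stretches are separated by steep drops. Some irregularity is needed. We verify at the end of the paper that Theorem 3(i) applies to every compactly supported $K$ satisfying (3) when $h_n=n^{-a}$ is admissible.

*Remark 3 (Related Work in Analysis).* Finiteness of $\kappa(G)$ is the weak maximum principle of potential theory, restricted to finitely supported measures. Comparison with the nearest point of the support in each of finitely many cones is the classical proof of that principle for radially decreasing kernels (Adams and Hedberg, 1996, Sect. 2.6). Inequality (9) below is a version of Lemma 5.10 of Quinn and Verbitsky (2018). Aldaz (2021) uses finite configurations around a point mass to obtain lower bounds for maximal operators. Repeating a bad configuration on ever finer scales is familiar from Preiss's counterexamples to the density theorem; see Cérou and Guyader (2006). The threshold (5) comes from the estimate (13) and the matching construction in Lemma 5.

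## An Application in Discrimination

Now let $Y\in\{1,\dots,M\}$. The recursive rule $g_n$ assigns to $x$ a class $j$ that maximizes

$$\sum_{i\le n:\,Y_i=j}a_iK((X_i-x)/h_i),$$

with ties broken arbitrarily. Let $L_n$ be its probability of error given the data, and let $L^*$ be the Bayes error.

**Theorem 4.** (i) *For the kernels of Theorems 1(i), 2(i) and 2(ii), both rules satisfy $L_n\to L^*$ w.p.1 for all admissible bandwidths and all distributions.*

(ii) *For the kernels of Theorems 1(ii) and 2(iii), and for either rule, there are nonincreasing admissible bandwidths with $nh_n^d/\log n\to\infty$ and a two-class problem such that*

$$L^*=0\qquad\text{and}\qquad\limsup_nL_n=1\quad\text{w.p.1}.$$

In case (ii), the nonrecursive rule with the same kernel, bandwidths and data has $L_n\to0$ w.p.1, by the theorem of Devroye and Krzyżak.

## Proofs

We write $B(x,t)$ for a closed ball and $C$ for constants that may change from line to line. The letter $Q$ ranges over the half-open unit cubes of the integer lattice. Put

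$$V_n=\sum_{i=1}^na_ih_i^d,\qquad\Gamma_n(\delta)=\sum_Q\sup\{G_n(-x):x\in Q,\ |x|\ge\delta\},$$

with $\sup\emptyset=0$. For admissible bandwidths, $V_n\to\infty$.

**Lemma 1.** *For admissible bandwidths the following hold.*

(a) *$\Gamma_n(\delta)=o(V_n)$ for every $\delta>0$.*

(b) *There is a $C_0$ such that $\int_Q(G_np)^{-1}dp\le C_0/V_n$ for all $n$, all $Q$ and all finite measures $p$.*

(c) *For $\mu$-almost every $x$ there is a $c(x)>0$ with $G_n\mu(x)\ge c(x)V_n$ for all $n$.*

*Proof.* (a) Consider the sum defining $\Gamma_n$ with $K(\cdot/h)$ in place of $G_n$. The cubes within distance $2\sqrt d$ of the origin contribute at most $C\psi(\delta/h)$. Every other cube contributes at most $\int_Q\psi(|x|/2h)\,dx$, and these terms total at most $(2h)^d\int_{|u|\ge1/h}\psi(|u|)\,du$. Both bounds are $o(h^d)$ as $h\to0$, since $\psi$ is monotone and integrable. Toeplitz's lemma gives (a).

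(b) We have $G_np(x)\ge\beta\sum_ia_i\,p(B(x,rh_i))$. Jensen's inequality with weights $a_ih_i^d/V_n$ gives

$$\frac1{G_np(x)}\le\frac1{\beta V_n}\sum_{i=1}^n\frac{a_ih_i^d}{V_n}\,\frac{h_i^d}{p(B(x,rh_i))}.$$

Split $Q$ into at most $Ch_i^{-d}$ sets of diameter at most $rh_i$. On each of them the $p$-integral of $1/p(B(x,rh_i))$ is at most one.

(c) For $\mu$-almost every $x$, the ratio $h^d/\mu(B(x,h))$ has a finite limit as $h\to0$ (Mattila, 1995, Theorem 2.12). For such $x$, $\inf_ih_i^{-d}\mu(B(x,rh_i))>0$. Q.E.D.

Define $T_nf=G_n(f\mu)/G_n\mu$. The next lemma follows the pointwise method of Devroye and Wagner (1980).

**Lemma 2.** *For admissible bandwidths and bounded $Y$, $\int|m_n-T_nm|\,d\mu\to0$ w.p.1. Moreover, the $\mu$-measure of the set where the denominator of* (1) *vanishes tends to $0$ w.p.1.*

*Proof.* Assume $|Y|\le1$. Fix $x$ as in Lemma 1(c), and put $s_n=G_n\mu(x)$ and $A_n=\max_{i\le n}a_i$. For large $k$, let $n(k)$ be the last $n$ with $s_n\le2^k$. Then $A_{n(k)}=o(2^k/\log k)$. This is trivial for (1a). For (1b) it follows from $n(k)\le2^k/c(x)$ and $A_n=o(n/\log\log n)$.

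Let $Z_n$ be the numerator of (1) minus its mean. Up to time $n(k)$ its summands are bounded by $2bA_{n(k)}$, and their variances total at most $bA_{n(k)}2^k$. The maximal form of Bernstein's inequality (Freedman, 1975) gives

$$P\Big\{\max_{n\le n(k)}|Z_n|>\varepsilon2^k\Big\}\le2\exp\Big(-\frac{\varepsilon^22^k}{2b(1+2\varepsilon)A_{n(k)}}\Big).$$

This is summable in $k$, so $Z_n/s_n\to0$ w.p.1. The case $Y\equiv1$ shows that the denominator of (1), divided by $s_n$, tends to one w.p.1. Hence $m_n(x)-T_nm(x)\to0$ w.p.1. Fubini's theorem and dominated convergence give both assertions. Q.E.D.

The following fact is standard in linear complementarity theory (Murty, 1972).

**Lemma 3.** *Let $A$ be a nonnegative square matrix with positive diagonal, and let $q\ge0$ be a vector. There is a vector $w\ge0$ with $Aw\ge q$ and with $(Aw)_i=q_i$ whenever $w_i>0$.*

*Proof.* Take a Brouwer fixed point in $\prod_i[0,q_i/A_{ii}]$ of the map with coordinates $(q_i-\sum_{j\ne i}A_{ij}w_j)^+/A_{ii}$. Q.E.D.

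Let $G^*$ and $G_*$ denote the upper and lower semicontinuous envelopes of $G$. A *trap* for $G$ is a measure $p$ with finite support in $R^d\setminus\{0\}$ such that

$$G^*p(x)\le G_*(-x)\qquad\text{for all }x\in\operatorname{supp}p.$$

Seen from any point of a trap, a unit mass at the origin weighs at least as much as the whole trap. Every measure dominated by a trap is again a trap.

**Lemma 4.** *Let the bandwidths be admissible. Suppose that, for every $S$, infinitely many $G_n$ have a trap of mass at least $S$. Then there is a distribution with $X$ bounded and $Y=m(X)\in\{0,1\}$ for which $I_n\to1$ w.p.1 along a nonrandom subsequence.*

*Proof.* We first localize the traps. Fix $\delta\in(0,1)$ and let $p$ be a trap for $G_n$. Since $G_np(x)\le G_n(-x)$ on its support, Lemma 1 gives

$$p\{|x|\ge\delta\}\le C_0\Gamma_n(\delta)/V_n\le1$$

for all large $n$. By Lemma 1(b), the set $\{G_np<V_n/C_0\}$ has $p$-mass at most one in each of the $2^d$ cubes meeting $B(0,\delta)$. Delete these sets and multiply what remains by a constant at most one. Thus, for every $S$ and $\delta$, infinitely many $G_n$ have a trap of mass exactly $S$, supported in $B(0,\delta)$, on whose support $(G_n)_*(-x)\ge V_n/C_0$.

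We now define independent, finitely valued random vectors $\xi_1,\xi_2,\dots$, called digits. Let $\pi_l$ be the least probability of a possible string $(\xi_1,\dots,\xi_l)$, and let $\Delta_l$ be the least distance between the sums of two distinct such strings. Start with $\pi_0=1$, $\delta_1=1/8$ and $\varepsilon_1=1/2$.

At stage $l$, choose $S_l$ so that $w_l=1/(l+S_l)$ satisfies $lw_l\le\varepsilon_l$. Then choose $n_l>n_{l-1}$ and a localized trap $p_l$ for $G_{n_l}$, of mass $S_l$ and supported in $B(0,\delta_l)$, with

$$\Gamma_{n_l}(\delta_l)\le\pi_{l-1}w_lV_{n_l}/C_0.$$

Let $\xi_l$ equal $0$ with probability $lw_l$, and equal $z\ne0$ with probability $w_lp_l\{z\}$.

Next choose $0<\varepsilon_{l+1}\le\varepsilon_l/2$ with $2l\varepsilon_{l+1}\sup G_{n_l}\le V_{n_l}/C_0$. Finally choose $0<\delta_{l+1}\le\min(\delta_l/2,\Delta_l/8)$ so small that, for $x\in\operatorname{supp}p_l$ and $|e|\le4\delta_{l+1}$,

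$$G_{n_l}(-x+e)\ge\tfrac12(G_{n_l})_*(-x),\qquad\int G_{n_l}(z-x+e)\,p_l(dz)\le2(G_{n_l})_*(-x).$$

The definition of a trap makes this possible. The condition $\delta_{l+1}\le\Delta_l/8$ keeps $\Delta_{l+1}$ positive.

Put $X=\sum_l\xi_l$. Two digit sequences that differ within the first $l$ places have sums at distance at least $\Delta_l-4\delta_{l+1}\ge4\delta_{l+1}$. Hence the digits are Borel functions of $X$. Since $\sum\varepsilon_l<\infty$, almost surely only finitely many digits vanish. Let $Y\in\{0,1\}$ be the parity of their number. Then $Y=m(X)$.

Fix a point $x$ with digits $x_1,x_2,\dots$, and an $l$ such that $x_k\ne0$ for all $k\ge l$. Let $E$ be the event that $X$ and $x$ share their first $l-1$ digits, and put

$$W=P(E)\,w_l\,(G_{n_l})_*(-x_l).$$

Split $G_{n_l}\mu(x)$, the expectation of $G_{n_l}(X-x)$, over four events.

- The complement of $E$ contributes at most $\Gamma_{n_l}(\delta_l)\le W$.
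- The event $E\cap\{\xi_l\ne0\}$ contributes at most $2W$, as one sees by conditioning on the later digits.
- The event that $E$ occurs, $\xi_l=0$ and a later digit vanishes contributes at most $P(E)\,lw_l\,2\varepsilon_{l+1}\sup G_{n_l}\le W$.
- The event that $E$ occurs, $\xi_l=0$ and no later digit vanishes contributes at least $lW/4$.

On the last event $Y=1-m(x)$. Therefore $|T_{n_l}m(x)-m(x)|\ge l/(l+16)$. For $\mu$-almost every $x$ this holds for all large $l$, and Lemma 2 gives $I_{n_l}\to1$ w.p.1. Q.E.D.

*Proof of Theorem 3.* (i) We claim that, for bounded $f\ge0$ and $t>0$,

$$\mu\{T_nf>t\}\le\frac{\kappa(G_n)}t\int f\,d\mu.\tag{9}$$

Write $G=G_n$, and suppose first that $\mu$ has finite support. Let $E$ be the set of its atoms at which $G(f\mu)>tG\mu$. Lemma 3 gives a measure $\nu$ on $E$ with $\tilde G\nu\ge1$ on $E$ and with equality on $\operatorname{supp}\nu$. Then $\tilde G\nu\le\kappa(G)$ everywhere, and

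$$t\mu(E)\le t\int\tilde G\nu\,d\mu=t\int G\mu\,d\nu\le\int G(f\mu)\,d\nu=\int f\,\tilde G\nu\,d\mu\le\kappa(G)\int f\,d\mu.$$

For general $\mu$, apply this to the empirical measure of $X_1,\dots,X_N$ and take expectations. By symmetry,

$$P\Big\{\sum_{j=1}^NG(X_j-X_1)(f(X_j)-t)>0\Big\}\le\frac{\kappa(G)}t\int f\,d\mu.$$

Let $N\to\infty$. The strong law, applied conditionally on $X_1$, and Fatou's lemma yield (9).

If $f$ is bounded and continuous, Lemma 1(a) and (c) give $T_nf\to f$ $\mu$-almost everywhere. Such functions are dense in $L_1(\mu)$, and

$$|T_nm-m|\le T_n|m-f|+|T_nf-f|+|f-m|.$$

By (9), $T_nm\to m$ in $\mu$-measure, hence in $L_1(\mu)$ by boundedness. Lemma 2 completes the proof of (i).

(ii) Let $\kappa(G)>S\ge1$, where $G=G_n$. After a translation, there is a finitely supported $\nu$ with $\tilde G\nu\le1$ on its support and $\tilde G\nu(0)>S$. In particular $0\notin\operatorname{supp}\nu$. Lemma 3 gives a measure $p$ on $\operatorname{supp}\nu$ with $Gp(x)\ge G(-x)$ there and with equality on $\operatorname{supp}p$. Since $G$ is continuous, $p$ is a trap. Moreover,

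$$S<\int G(-x)\,\nu(dx)\le\int Gp\,d\nu=\int\tilde G\nu\,dp\le p(R^d).$$

Now apply Lemma 4. Q.E.D.

*Proof of Theorem 2(i).* We bound $\kappa(G)$ uniformly over all finite sums $G=\sum a_iK(\cdot/h_i)$ with $a_i,h_i>0$. Theorem 3(i) then applies.

Let $\nu$ be finitely supported with $\tilde G\nu\le1$ on its support. By translation it suffices to bound $\tilde G\nu(0)$ when $0\notin\operatorname{supp}\nu$. Split $R^d\setminus\{0\}$ into finitely many cones of angular diameter at most $\eta$. The restriction of $\nu$ to a cone satisfies the same hypothesis, so we may assume that $\nu$ is carried by one cone. Let $x_*$ be a point of its support nearest to $0$. Rescaling space and the $h_i$ together, assume $|x_*|=1$.

For integers $k$ put

$$\alpha_k=\sum_{i:\,2^k\le h_i<2^{k+1}}a_i,\qquad\nu_k=\nu(B(0,2^k)).$$

Note that $\nu_k=0$ for $k<0$. A set of diameter at most $r2^l$ has $\nu$-mass at most $1/(\beta\alpha_l)$, as one sees by evaluating $\tilde G\nu$ at an atom in the set. Therefore

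$$\alpha_l\nu_k\le C2^{(k-l)d}\qquad(k\ge l).\tag{10}$$

Fix an integer $q\ge1$ with $r2^q\ge2$. For $k\ge q$ we have $B(0,2^{k-q})\subset B(x_*,r2^k)$. Evaluating $\tilde G\nu$ at $x_*$ thus gives

$$\sum_k\alpha_k\nu_{k-q}\le1/\beta.\tag{11}$$

Put $\varphi_0=\varphi(0)$ and $\varphi_j=\varphi(2^{j-2})$ for $j\ge1$. By (6), $\sum_j(j+1)2^{jd}\varphi_j<\infty$. If $2^k\le h_i<2^{k+1}$, then

$$\int\varphi(|x|/h_i)\,\nu(dx)\le\sum_{j\ge0}\varphi_j\nu_{k+j}.$$

For $h_i\ge1$ and $x\in\operatorname{supp}\nu$, apply (7) with $u=-x/h_i$ and $v=x_*/h_i$. For $h_i<1$, use $K\le\varphi$. With $z_{k,j}=2^{-jd}\alpha_k\nu_{k+j}$ we obtain

$$c\,\tilde G\nu(0)\le\tilde G\nu(x_*)+\sum_{j\ge0}2^{jd}\varphi_j\Big(\sum_{k=-j}^{-1}z_{k,j}+\sum_{k\ge0}\omega(2^{-k})z_{k,j}\Big).\tag{12}$$

By (10), $z_{k,j}\le C$. This would suffice under Dini's condition. To reach (5), we show that nearby scales cannot all contribute:

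$$\sum_{k=0}^{M-1}z_{k,j}\le C(j+1)\frac M{\log M}\qquad(M\ge2).\tag{13}$$

Let $L=\lceil(\log_2M)/(2d)\rceil$. Split $\{0,\dots,M-1\}$ into at most $2M/L$ blocks, each of at most $L$ consecutive integers. For a block $D$ put $e_D=\sum_{k\in D}\alpha_k\nu_{k-q}$. If $k,l\in D$ and $k-l\ge j+q$, then (10) gives

$$z_{l,j}z_{k,j}=(2^{-jd}\alpha_l\nu_{k+j})(2^{-jd}\alpha_k\nu_{l+j})\le C2^{Ld}e_D.$$

Consequently at most $j+q$ indices $k\in D$ have $z_{k,j}>(C2^{Ld}e_D)^{1/2}$, and

$$\sum_{k\in D}z_{k,j}\le C(j+q)+L(C2^{Ld}e_D)^{1/2}.$$

Sum over the blocks, using (11), the Cauchy–Schwarz inequality and $2^{Ld}\le2^dM^{1/2}$. The total is at most $C(j+1)M/L+CL^{1/2}M^{3/4}$, which proves (13).

Grouping the indices $2^s\le k<2^{s+1}$, we see that the bracket in (12) is at most

$$C(j+1)\Big(1+\sum_{s\ge2}\frac{2^s}s\,\omega(2^{-2^s})\Big).$$

The interval $[2^{-2^s},2^{-2^{s-1}}]$ has mass at least $2^{s-1}/s$ under $dt/(t\log\log(1/t))$. So the last series converges, by (5) and (8). Since $\tilde G\nu(x_*)\le1$, (12) gives the required bound. Q.E.D.

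*Proof of Theorem 2(ii).* Let $K$ vanish outside $[-\rho,\rho]$. Take $G,\nu,x_*$ as above, with half-lines as cones. Only indices with $h_i\ge1/\rho$ contribute to $\tilde G\nu(0)$. Let $A$ be the sum of their weights $a_i$; we may assume $A>0$. Every interval of length $r/\rho$ has $\nu$-mass at most $1/(\beta A)$, so every unit interval has mass at most $C/A$.

If $s$ is an integer and $x\in[s,s+1)$, both $-x$ and $x_*-x$ lie in $[-s-2,-s+1]$. The variations of $K(\cdot/h_i)$ over these intervals total at most $3\operatorname{Var}K$, where $\operatorname{Var}K$ is the total variation. Hence

$$\int|K(-x/h_i)-K((x_*-x)/h_i)|\,\nu(dx)\le3C\operatorname{Var}K/A.$$

Multiplying by $a_i$ and summing over these indices gives $\tilde G\nu(0)\le1+3C\operatorname{Var}K$. Apply Theorem 3(i). Q.E.D.

Both counterexamples come from one construction. Put

$$R_i=(i!)^5,\qquad N_i=(i!)^3.$$

**Lemma 5.** *Let $K$ satisfy* (3) *and vanish outside $B(0,\rho)$. Suppose that for all $i\ge i_1$ there are sets $U_i\subset\{1\le|u|\le2\}$ of $N_i$ points, and numbers $\theta_i\ge0$ with $\sum\theta_i=\infty$, such that*

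(a) *$K_*\ge\theta_i$ on $U_i$;*

(b) *$K^*(u-(R_l/R_i)u')=0$ for $u\in U_i$, $u'\in U_l$ and $i_1\le l<i$;*

(c) *every ball of radius $t$ contains at most $C(1+i^2N_it)$ points of $U_i$.*

*Then $K$ fails.*

*Proof.* Given $S$, choose $i_0\ge\max(i_1,3,2b(S+b))$ with $i_0^5>\rho+2$. Since $\theta_i\le b$ and $\sum i^{-2}<\infty$, there is a finite set $J\subset\{i\ge i_0:\theta_i\ge i^{-2}\}$ with $S\le\sum_{i\in J}\theta_i\le S+b$. Put

$$F(u)=\sum_{l\in J}N_l^{-1}K(u/R_l).$$

For $i\in J$, let $p$ give mass $\theta_i/N_i$ to each point of the *layer* $-R_iU_i$.

Fix $x$ in layer $i$. By (a), $F_*(-x)\ge\theta_i/N_i$. On the other hand,

$$F^*p(x)\le\sum_{l\in J}N_l^{-1}\int K^*((z-x)/R_l)\,p(dz).$$

The terms with $l>i$ total at most $2b(S+b)i^{-3}/N_i\le\theta_i/N_i$.

For $l\le i$, only layer $i$ contributes. To see this, let $z$ lie in layer $j\ne i$, and put $k=\max(i,j)$. Then $|z-x|\ge R_k-2R_{k-1}>\rho R_{k-1}$, which excludes all $l<k$. The only case left is $l=i>j$, and (b) excludes it.

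The term $l=i$ is therefore at most $b\theta_i/N_i$. By (c), the terms with $l<i$ total at most

$$\frac{Cb\theta_i}{N_i}\sum_{3\le l<i}\frac{1+i^2N_i\rho R_l/R_i}{N_l}=\frac{Cb\theta_i}{N_i}\sum_{3\le l<i}\Big(\frac1{N_l}+\rho\Big(\frac{l!}{(i-1)!}\Big)^2\Big)\le\frac{Cb(1+2\rho)\theta_i}{N_i}.$$

Thus $F^*p(x)\le C_1F_*(-x)$, with $C_1$ independent of $S$. Dividing $p$ by $2C_1$, we obtain pairs $(F,p)$, with $p$ of arbitrarily large mass, such that

$$F_*(-x)>0\quad\text{and}\quad F^*p(x)\le\tfrac12F_*(-x)\qquad(x\in\operatorname{supp}p).\tag{14}$$

It remains to choose the bandwidths. Increasing $\lambda_n$ if necessary, assume that it is nonincreasing and at least $n^{-1/(2d)}$. Every sequence $h_n\ge\lambda_n$ tending to zero is then admissible.

Put $h_1=\lambda_1$, and suppose that $h_1,\dots,h_n$ have been chosen. Take $(F,p)$ satisfying (14), with $p$ of mass at least $n$. Choose $\sigma>0$ with $\sigma R_l\le h_n/2$ for all $l\in J$. Repeat the value $h_n$ until $\lambda$ has fallen below $\sigma$. Then append the values $\sigma R_l$, $l\in J$, in decreasing order. Repeat each of them $M/N_l$ times for (1a), or $MR_l^d/N_l$ times for (1b), where $M$ is a common multiple of the $N_l$.

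At the last index $n'$ of this stage,

$$G_{n'}=G^\circ+c'MF(\cdot/\sigma),$$

where $c'>0$ and the bounded function $G^\circ\ge0$ do not depend on $M$. By (14), for large $M$ the image of $p$ under $x\mapsto\sigma x$ is a trap for $G_{n'}$. Continuing in this way gives nonincreasing bandwidths $h_n\ge\lambda_n$ that tend to zero and satisfy the hypothesis of Lemma 4. Q.E.D.

*Proof of Theorem 2(iii).* Fix a planar sector with vertex $0$ and angle $1/2$. For large $i$, let $U_i$ consist of $N_i$ equally spaced points on the arc of radius $1+1/R_i$ in this sector. Condition (c) is clear. Condition (a) holds with $\theta_i=H(1+1/(2R_i))$, and $\sum\theta_i=\infty$ by (8).

For (b), put $w=(R_l/R_i)u'$, so that $R_l/R_i\le|w|\le2i^{-5}$. Since $\cos(1/2)\ge7/8$ and $|w|\le|u|$,

$$|u-w|^2\le|u|^2-\tfrac74|u||w|+|w|^2\le(|u|-|w|/2)^2.$$

Thus $1-\gamma<|u-w|\le1+(1-R_l/2)/R_i<1$ when $i_1$ is large. So $K$ vanishes near $u-w$, and Lemma 5 applies. Q.E.D.

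*Proof of Theorem 1.* For (i), let $K$ vanish outside $B(0,\rho)$. Apply Theorem 2(i) with $c=1$ and with $\varphi$ equal to $\max(1,\sup K)$ on $[0,\rho]$ and zero elsewhere.

For (ii), we place the sets $U_i$ on the first coordinate axis, which we identify with $R$. For $i\ge3$ put

$$P_i=\Big[1+\frac1i,\ 1+\frac1i+\frac1{4i^2}\Big],\qquad\tau_i=(i!)^{-12}.$$

Given the earlier sets, let $D_i=\bigcup_{3\le l<i}(R_l/R_i)U_l$. This set has at most $N_i$ elements, all in $(\tau_i,2i^{-5}]$.

Cut $P_i$ into $N_i$ equal intervals, and choose one interior point from each in turn. Keep each new point at distance greater than $\tau_i$ from all numbers $u\pm w$, where $u$ is an earlier point of $U_i$ and $w\in D_i$. This is possible because the excluded length is at most

$$4N_i^2\tau_i=4(i!)^{-6}<1/(4i^2N_i).$$

The resulting set $U_i$ satisfies (c), and

$$|u-w-u''|>\tau_i\qquad(u,u''\in U_i,\ w\in D_i).\tag{15}$$

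Define

$$O=[0,1/2)\cup\bigcup_{i\ge3}\bigcup_{u\in U_i}(u-\tau_i,u+\tau_i),\qquad K(v)=\omega\big(\operatorname{dist}(|v|,[0,\infty)\setminus O)\big).$$

This kernel is radial, has compact support and is positive at $0$. It has modulus $\omega$, by subadditivity. Condition (a) holds with $\theta_i=\omega(\tau_i)$, and $\sum\theta_i=\infty$ by (8).

To check (b), let $u\in U_i$ and $w\in D_i$. The gap between $P_{j+1}$ and $P_j$ is at least $1/(2j^2)$. Hence $u-w$ is at distance at least $1/(4i^2)>2\tau_j$ from every $P_j$ with $j>i$, and at least $1/(2j^2)>\tau_j$ from every $P_j$ with $j<i$. It also exceeds $1/2$. Together with (15), this shows that $u-w\notin O$. So the continuous function $K$ vanishes there, and Lemma 5 applies. Q.E.D.

*Proof of Theorem 4.* By inequality (19) of Devroye and Wagner (1980), $L_n-L^*$ is at most twice the sum of the errors $I_n$ for the $M$ class indicators. This gives (i).

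For (ii), take the bandwidths and distribution from the definition of failure, with $\lambda_n=n^{-1/(2d)}$, and call the classes $0$ and $1$. Then $L^*=0$. The rule errs wherever $|m_n-m|>1/2$ and the denominator of (1) is positive. Since $\mu\{|m_n-m|>1/2\}\ge2I_n-1$, Lemma 2 gives $L_n\ge2I_n-1-o(1)$ w.p.1. Q.E.D.

*Proof of the claim in Remark 2.* Let $h_i=i^{-a}$ and let $K$ vanish outside $B(0,\rho)$. Put $W(t)=\sum_{i\le n:\,h_i\ge t}a_i$. For $t\le1$, $W(t)$ is comparable to a fixed power of $\min(n,t^{-1/a})$, uniformly in $n$.

Let $\nu$ be finitely supported with $\tilde G_n\nu\le1$ on its support, and let $x_*$ be an atom nearest to $0$. Every atom $x$ satisfies $|x_*-x|\le2|x|$. If $|x|\le r/2$, then

$$G_n(-x)\le bW(|x|/\rho)\le CW(2|x|/r)\le CG_n(x_*-x).$$

If $r/2<|x|\le\rho$, then $G_n(-x)\le C$, and these atoms have total mass at most $C$ because $G_n\ge K$. Atoms with $|x|>\rho$ contribute nothing. Hence $\kappa(G_n)\le C$ for all $n$. Q.E.D.

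## References

1. Adams, D.R., Hedberg, L.I.: Function spaces and potential theory. Berlin: Springer 1996
2. Aldaz, J.M.: Kissing numbers and the centered maximal operator. J. Geom. Anal. **31** (2021); arXiv:1811.10478
3. Cérou, F., Guyader, A.: Nearest neighbor classification in infinite dimension. ESAIM Probab. Statist. **10**, 340–355 (2006)
4. Devroye, L., Krzyżak, A.: An equivalence theorem for $L_1$ convergence of the kernel regression estimate. J. Statist. Plann. Inference **23**, 71–82 (1989)
5. Devroye, L.P., Wagner, T.J.: On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination. Z. Wahrscheinlichkeitstheorie verw. Gebiete **51**, 15–25 (1980)
6. Freedman, D.A.: On tail probabilities for martingales. Ann. Probab. **3**, 100–118 (1975)
7. Greblicki, W., Krzyżak, A., Pawlak, M.: Distribution-free pointwise consistency of kernel regression estimate. Ann. Statist. **12**, 1570–1575 (1984)
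8. Greblicki, W., Pawlak, M.: Necessary and sufficient consistency conditions for a recursive kernel regression estimate. J. Multivariate Anal. **23**, 67–76 (1987)
9. Györfi, L., Kohler, M., Walk, H.: Weak and strong universal consistency of semi-recursive kernel and partitioning regression estimates. Statist. Decisions **16**, 1–18 (1998)
10. Krzyżak, A.: Global convergence of the recursive kernel regression estimates with applications in classification and nonlinear system estimation. IEEE Trans. Information Theory **38**, 1323–1338 (1992)
11. Krzyżak, A., Pawlak, M.: Almost everywhere convergence of a recursive regression function estimate and classification. IEEE Trans. Information Theory **30**, 91–93 (1984)
12. Mattila, P.: Geometry of sets and measures in Euclidean spaces. Cambridge: Cambridge Univ. Press 1995
13. Murty, K.G.: On the number of solutions to the complementarity problem and spanning properties of complementary cones. Linear Algebra Appl. **5**, 65–108 (1972)
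14. Quinn, S., Verbitsky, I.E.: A sublinear version of Schur's lemma and elliptic PDE. Anal. PDE **11**, 439–466 (2018); arXiv:1702.02682
15. Walk, H.: Strong universal pointwise consistency of recursive regression estimates. Ann. Inst. Statist. Math. **53**, 691–707 (2001)
16. Wolverton, C.T., Wagner, T.J.: Asymptotically optimal discriminant functions for pattern classification. IEEE Trans. Information Theory **15**, 258–265 (1969)
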